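# The Price of Overlapping Features in Learning Risk-sensitive Cost

Claude

*Autonomous unpublished manuscript*

The learning algorithm of Basu, Bhattacharyya and Borkar for risk-sensitive cost requires nonnegative features with disjoint supports. We show that this restriction reflects a statistical limit on all algorithms that use a single trajectory. Suppose that the value function lies in the span of the features, takes values in a known interval $[1,K]$, and has logarithmic temporal differences bounded by $\theta$. Running costs may be random. Let $N$ be the least number of nonnegative functions with disjoint supports whose span contains the features. For every finite feature matrix whose span contains a function with values in $(1,K)$, the asymptotic minimax variance over irreducible chains is exactly
$$4\sinh^2(\theta/2)\cosh^2((N-1)\theta).$$
Their algorithm attains it when run on the corresponding partition into $N$ sets. Two overlapping features can thus be exactly as hard to use as a lookup table. On general state spaces, a uniform $n^{-1/2}$ rate is possible if and only if $N<\infty$. We also bound the sample complexity from both sides, for each feature map, by the exponential of a one-dimensional packing number.

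*Key words:* risk-sensitive cost; function approximation; state aggregation; minimax lower bound

*MSC Subject Classification:* Primary: 93E35; Secondary: 62M05, 62C20

## 1. Introduction.

For discounted additive cost, on-policy temporal difference learning converges with any linearly independent features (Tsitsiklis and Van Roy (1997) [14]). The risk-sensitive counterpart, due to Basu, Bhattacharyya and Borkar (2008) [2], asks for much more:

(†) *The features are nonnegative and have pairwise disjoint supports.*

This condition keeps the projected operator positive, so that the Perron-Frobenius theorem applies. It is retained in the error bounds of Karmakar and Bhatnagar (2016) [11] and in the actor-critic scheme of Guin, Borkar and Bhatnagar (2025) [7]. One might expect a better algorithm to handle $M$ arbitrary features at a cost comparable to that of $M$ features satisfying (†), at least if their span contains the value function.

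We show that no algorithm can do so. The difficulty is governed by the size $N$ of the smallest family satisfying (†) whose span contains the given features. Under the assumptions of Section 2, where $\theta$ bounds the logarithmic temporal difference, we prove the following.

- On a finite state space, the asymptotic minimax variance is
$$\sigma_N^2\stackrel{\rm def}{=}4\sinh^2(\theta/2)\cosh^2((N-1)\theta).\tag{1}$$
It does not depend on the number or the geometry of the features except through $N$. It is optimal to replace the features by a partition into $N$ sets and run the algorithm of [2].
- On any state space, accuracy $\epsilon$ can be guaranteed with $O(\epsilon^{-2})$ transitions if and only if $N<\infty$.
- For any feature map, the number of transitions needed is roughly $\epsilon^{-2}e^{2\theta N(\epsilon)}$, where $N(\epsilon)$ is a version of $N$ at resolution $\epsilon$. Theorem 6.1 gives the precise bounds. The lower bound uses chains with mixing time $O(1/\epsilon)$.

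For instance, take fifty states and $\theta=1/2$. With two complementary indicators as features, (1) is about $0.32$. With the two features $1$ and $i$, it is about $1.2\times10^{20}$, the same as with no function approximation.

Exponential lower bounds in risk-sensitive learning have been proved for tabular models with a finite horizon or a discount, the exponent being proportional to the horizon. See Fei et al. (2020) [4], Mortensen and Talebi (2025) [12] and the sharp upper bounds in Bahrami, Mortensen and Talebi (2026) [1]. For additive cost and *off-policy* data, Wang, Foster and Kakade (2021) [15], Foster et al. (2022) [5] and Jia et al. (2024) [10] construct function classes that contain the value function and still require very many samples. Of these, [10] is closest in spirit, since it relates the difficulty to an aggregated model. Hutter, Yang-Zhao and Majeed (2019) [9] study which features are safe for algorithms based on projected equations. Here the data are on-policy, the features are given rather than constructed, every estimator is allowed, and the constant is exact.

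We use two known devices. Lemma 4.1 is a form of the entrywise perturbation bound for stationary distributions of O'Cinneide (1993) [13]. Testing candidate value functions on partitions generated by pairs of them, as in Section 6, is an idea of Xie and Jiang (2021) [16]. Hard instances that hide information at the end of a long chain are also familiar; see, e.g., Hu and Wager (2023) [8]. Our construction fits such a chain to arbitrary prescribed feature values without any loss in the constant.

Section 2 fixes the model. Section 3 constructs the chains behind all the lower bounds, and Section 4 describes the optimal algorithm. Section 5 proves (1), and Section 6 treats general feature maps. Section 7 lists some open questions. The stochastic approximation argument is in the Appendix.

## 2. Preliminaries.

Let $S$ be a measurable space in which points are measurable. Let $F$ be the span of bounded, measurable, linearly independent features $\phi^1,\dots,\phi^M$. Fix $\theta>0$ and $K>1$, and put
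$$\mathcal V=\{V\in F:\ 1\le V\le K\}.$$
We assume throughout that some $\psi\in F$ satisfies $1<\inf\psi\le\sup\psi<K$. This holds whenever $F$ contains the constants.

A *model* is a kernel $p(dy,dc\,|\,x)$ giving the joint law of the next state and the running cost. An estimator is any measurable, possibly randomized, function of the trajectory $X_0,c_0,X_1,\dots,c_{n-1},X_n$. For $(V,\Lambda)\in\mathcal V\times\mathbb R$, set
$$L_t=e^{c_t-\Lambda}\,\frac{V(X_{t+1})}{V(X_t)}.$$
The model is *admissible* if there is a pair $(V,\Lambda)$ such that, from every initial state $x$,
$$E_x[L_0]=1,\qquad |\ln L_0|\le\theta\quad\text{a.s.}\tag{2}$$
The first condition is the multiplicative Poisson equation with eigenvalue $\lambda=e^\Lambda$. It gives $E_x[L_0\cdots L_{n-1}]=1$, and hence
$$\Lambda=\lim_{n\to\infty}\frac1n\ln E_x\big[e^{c_0+\dots+c_{n-1}}\big].$$
Thus $\Lambda$ is the risk-sensitive cost. The second condition bounds the temporal difference of $\ln V$. Given the first, it holds if the costs lie in an interval of length at most $\theta-\ln K$. Expanding $E_x[(L_0-e^{-\theta})(e^\theta-L_0)]\ge0$ gives
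$$E_x[(L_0-1)^2]\le4\sinh^2(\theta/2).\tag{3}$$

Let $n^*(\epsilon)$ be the least $n$ for which some estimator satisfies $P(|\hat\Lambda-\Lambda|>\epsilon)\le1/4$ for all admissible models and all initial laws.

Write $\phi(x)=(\phi^1(x),\dots,\phi^M(x))$. The level sets of $\phi/\psi$ will be called *cells*. Two states lie in the same cell exactly when their feature vectors are positive multiples of each other. Let $N\le\infty$ be the number of cells. When $N<\infty$, denote them by $S_1,\dots,S_N$.

**LEMMA 2.1** *(i) $N$ is the least size of a finite family satisfying (†) whose span contains $F$, with $N=\infty$ if there is no such family.*

*(ii) Given finitely many distinct cells, there is an $f\in F$ such that $f/\psi$ takes distinct values on them.*

PROOF. If $N<\infty$, the functions $\psi1_{S_k}$ form such a family. Conversely, the supports of any such family cover $S$, because $\psi>0$. On each support, all elements of $F$ are multiples of one function, so that support lies in a cell. This proves (i). In (ii), the functions $f$ that fail form a finite union of proper subspaces of $F$. $\square$

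In particular, $N\ge M$, with equality exactly when $F$ has a basis satisfying (†).

**REMARK 2.1** The question we study is trivial for average additive cost. If $c_t-\Lambda+v(X_{t+1})-v(X_t)$ is a bounded martingale difference and $v$ is bounded, the sample mean of the costs has error $O(n^{-1/2})$, whatever the features.

## 3. An example.

Fix $0<b<\theta$ and put $q=1/(1+e^b)$, so that $qe^b+(1-q)e^{-b}=1$. A *ladder* is specified by the following data:

- a function $V_0\in\mathcal V$;
- disjoint nonempty finite sets $T_1,\dots,T_m\subset S$, called rungs;
- numbers $u_k,d_k$, $1\le k\le m$, with $d_1=u_m=0$ and all the others positive;
- real numbers $\delta_1,\dots,\delta_m$.

From $x\in T_k$, draw a new rung $l$ and a sign $\varsigma$ as follows.

| $(l,\varsigma)$ | probability |
|---|---|
| $(k+1,+1)$ | $e^{-b}u_k$ |
| $(k,+1)$ | $q-e^{-b}u_k+\delta_k/(2\sinh b)$ |
| $(k-1,-1)$ | $e^{b}d_k$ |
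| $(k,-1)$ | $1-q-e^{b}d_k-\delta_k/(2\sinh b)$ |

The next state $y$ is uniform on $T_l$, and the cost is $b\varsigma+\ln V_0(x)-\ln V_0(y)$. We require
$$e^bu_k\le q/4,\qquad e^bd_k\le q/4,\qquad |\delta_k|/(2\sinh b)\le q/4,\tag{4}$$
so that the second and fourth probabilities are at least $q/2$.

The motion of the state does not depend on $\delta$. The rung index is a birth and death chain, and its stationary law satisfies
$$\frac{\pi_{k+1}}{\pi_k}=e^{-2b}\,\frac{u_k}{d_{k+1}}.\tag{5}$$
Ladders will always be started in their stationary law.

**LEMMA 3.1** *Let $\lambda>0$, and let $V\in\mathcal V$ be such that $V/V_0$ equals a constant $h_k$ on each $T_k$. Suppose that*
$$\delta_k=\lambda-1-\frac{u_k(h_{k+1}-h_k)-d_k(h_k-h_{k-1})}{h_k},\qquad 1\le k\le m,\tag{6}$$
*where terms with coefficient zero are omitted, and that*
$$\ln\frac{\max_k h_k}{\min_k h_k}+|\ln\lambda|\le\theta-b.\tag{7}$$
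*Then the ladder extends to an admissible model on $S$ with the pair $(V,\ln\lambda)$.*

PROOF. From $T_k$ we have $L_0=e^{b\varsigma}h_l/(\lambda h_k)$, so (7) gives $|\ln L_0|\le\theta$. From the table,
$$E[e^{b\varsigma}]=1+\delta_k,\qquad E[e^{b\varsigma}(h_l-h_k)]=u_k(h_{k+1}-h_k)-d_k(h_k-h_{k-1}).$$
Thus (6) says that $E[L_0]=1$. From a state $x$ outside the rungs, move to a fixed $x_1\in T_1$ at cost $\ln(\lambda V(x)/V(x_1))$. Then $L_0=1$. $\square$

In particular, $\delta=0$ gives an admissible model with the pair $(V_0,0)$. Let $P^n_\delta$ be the law of $n$ transitions, and define
$$\chi(\delta)=\sum_{k=1}^m\frac{\pi_k\delta_k^2}{4\sinh^2b}\left(\frac1{q-e^{-b}u_k}+\frac1{1-q-e^bd_k}\right).\tag{8}$$
This is the stationary average of the one-step chi-square divergence from the model with $\delta=0$. The chain rule for relative entropy therefore gives
$$D(P^n_\delta\,\|\,P^n_0)\le n\chi(\delta).\tag{9}$$
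Similarly, for a smooth curve $\delta(s)$ with $\delta(0)=0$, the Fisher information of $P^n_{\delta(s)}$ is $nI(s)$, where $I$ is continuous and $I(0)=\chi(\delta'(0))$.

**LEMMA 3.2** *If the hypotheses of Lemma 3.1 hold with $\lambda=1+3\epsilon$ and $0<\epsilon\le1/3$, then $n^*(\epsilon)\ge1/(2\chi(\delta))$.*

PROOF. The models with parameters $0$ and $\delta$ have risk-sensitive costs $0$ and $\ln(1+3\epsilon)>2\epsilon$. An estimator that succeeds for both forces the total variation distance between $P^n_0$ and $P^n_\delta$ to be at least $1/2$. By Pinsker's inequality the relative entropy is at least $1/2$. Now use (9). $\square$

The construction will be used as follows. Whatever the spacing of the $h_k$, we can choose the rates so that (6) nearly vanishes except on the top rung. By (5), that rung is visited exponentially rarely.

**REMARK 3.1** In [2] the cost is a prescribed function of two successive states. Ladders take this form if the last sign is made part of the state, with features that ignore it. This doubles the state space and changes neither $M$ nor $N$.

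## 4. The algorithm.

Suppose $N<\infty$, and let $e(x)\in\mathbb R^N$ be the vector of indicators $1_{S_k}(x)$. Put
$$A_n=\sum_{t<n}e^{c_t}\frac{\psi(X_{t+1})}{\psi(X_t)}\,e(X_t)e(X_{t+1})^T,\qquad B_n=\sum_{t<n}e(X_t)e(X_t)^T.$$
Let $Q_n=B_n^+A_n$, where $B_n^+$ is the pseudo-inverse. Consider
$$r_{n+1}=r_n+a(n)\left(\frac{Q_n}{r_n^1\vee\epsilon_0}-I\right)r_n.\tag{10}$$
Here $r_n^1$ is the first coordinate of $r_n$, the vector $r_0$ is positive, $\epsilon_0>0$, and $a(n)=(n+2)^{-\alpha}$ with $1/2<\alpha<1$.

This is the algorithm of [2] with indicator features, applied to the cost $c_t+\ln\psi(X_{t+1})-\ln\psi(X_t)$. The added terms telescope and do not change $\Lambda$. They vanish if $\psi$ is constant. The recursion tracks the spectral radius $\rho(Q_n)$, so we first study
$$\hat\Lambda_n=\ln\rho(Q_n),\qquad n\ge N.\tag{11}$$
Without aggregation, estimators of this type appear in Duffy and Meyn (2011) [3].

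All our upper bounds rest on the next lemma.

**LEMMA 4.1** *Let $Z$ be an irreducible nonnegative $m\times m$ matrix with $\sum_lZ_{kl}=\sum_lZ_{lk}$ for each $k$. Suppose that $e^{-\theta}Z\le G\le e^\theta Z$ entrywise. Then there is a vector $w$ with $\min_kw_k=1$ and*
$$\sum_lw_kG_{kl}=\sum_lw_lG_{lk},\qquad 1\le k\le m.\tag{12}$$
*Its $i$-th smallest entry is at most $e^{2\theta(i-1)}$.*

PROOF. Take for $w$ a multiple of the stationary law of the continuous time chain with jump rates $G_{kl}$. Relabel so that $w_1\le\dots\le w_m$, and fix $i<m$. By the hypotheses on $Z$,
$$z\stackrel{\rm def}{=}\sum_{k>i\ge l}Z_{kl}=\sum_{k>i\ge l}Z_{lk}>0.$$
Summing (12) over $k>i$ gives
$$w_{i+1}e^{-\theta}z\le\sum_{k>i\ge l}w_kG_{kl}=\sum_{k>i\ge l}w_lG_{lk}\le w_ie^\theta z.$$
Thus $w_{i+1}\le e^{2\theta}w_i$. $\square$

## 5. The finite case.

In this section $S$ is finite, except in Lemma 5.2. For $\kappa>0$, let $\mathcal C_\kappa$ consist of the admissible models whose transitions of probability at least $\kappa$ form a strongly connected graph on $S$. As $\kappa\downarrow0$, these classes exhaust the irreducible admissible models. Define
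$$\mathcal E_n(\kappa)=\inf_{\hat\Lambda}\ \sup\ E[(\hat\Lambda-\Lambda)^2],$$
where the supremum is over $\mathcal C_\kappa$ and all initial laws.

We recall a standard decomposition. Let $f_t$ be a fixed bounded function of $(X_t,c_t,X_{t+1})$, with stationary mean $\bar f$. The additive Poisson equation gives
$$\sum_{t<n}(f_t-\bar f)=\mathsf M_n+O(1),\tag{13}$$
where $\mathsf M_n$ is a martingale with bounded increments. The transition matrices occurring in $\mathcal C_\kappa$ lie in a compact set of irreducible matrices. Hence the bounds in (13) depend only on $\kappa$, $|S|$ and the bound on $f_t$. For the same reason, the stationary probabilities are uniformly bounded away from zero.

**LEMMA 5.1** *For each model in $\mathcal C_\kappa$ there is a function $w$, constant on cells, such that*
$$\hat\Lambda_n-\Lambda=\frac1n\sum_{t<n}w(X_t)(L_t-1)+\zeta_n,\qquad E[\zeta_n^2]=O\!\left(\frac{\ln^2n}{n^2}\right).\tag{14}$$
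*Moreover, $nE[(\hat\Lambda_n-\Lambda)^2]\le\sigma_N^2+o(1)$. Both estimates are uniform over $\mathcal C_\kappa$ and the initial law.*

PROOF. For the stationary chain, put
$$\nu_k=P(X_0\in S_k),\quad Z_{kl}=P(X_0\in S_k,X_1\in S_l),\quad G_{kl}=E[L_0;\,X_0\in S_k,X_1\in S_l].$$
Lemma 4.1 applies. Rescale its vector $w$ so that $\sum_k\nu_kw_k=1$, and set $w(x)=w_k$ on $S_k$. By (2) and (12), $H_{kl}=G_{kl}/\nu_k$ is a stochastic matrix with stationary law $(\nu_kw_k)$. As the model varies, $H$ stays in a compact set of irreducible stochastic matrices.

Let $\nu^n$ and $G^n$ be the empirical versions of $\nu$ and $G$ over $0\le t<n$. Let $H^n_{kl}=G^n_{kl}/\nu^n_k$, with a zero row if $\nu^n_k=0$. Write $V=h_k\psi$ on $S_k$. Then $(Q_n)_{kl}=\lambda h_kH^n_{kl}/h_l$, so
$$\hat\Lambda_n-\Lambda=\ln\rho(H^n).$$
Put $\xi_n=\|\nu^n-\nu\|+\|G^n-G\|$. By (13) and Azuma's inequality, $E[\xi_n^4]=O(n^{-2})$.

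The Perron-Frobenius eigenvalue of $H$ is simple, with right eigenvector $\mathbf 1$ and left eigenvector $(\nu_kw_k)$. Hence, when $\xi_n$ is below a sufficiently small constant,
$$\ln\rho(H^n)=\sum_k\frac{\nu_kw_k}{\nu^n_k}\Big(\sum_lG^n_{kl}-\nu^n_k\Big)+O(\xi_n^2).$$
The expression in parentheses is $O(\xi_n)$ and equals $n^{-1}\sum_{t<n}1_{S_k}(X_t)(L_t-1)$. Replacing $\nu_k/\nu_k^n$ by $1$ shows that $\zeta_n=O(\xi_n^2)$ on this event.

The complementary event has probability $O(n^{-2})$. The row sums of $H^n$ are at most $e^\theta$. Since $n\ge N$, some cell is repeated along the trajectory, so the graph of $H^n$ has a cycle with all entries at least $e^{-\theta}/n$. Thus $e^{-\theta}/n\le\rho(H^n)\le e^\theta$, and $\zeta_n=O(\ln n)$ always. This proves (14).

The sum in (14) is a martingale. By (3),
$$nE[(\hat\Lambda_n-\Lambda)^2]\le4\sinh^2(\theta/2)\sum_k\nu_kw_k^2+o(1).$$
Let $a=\min_kw_k$ and $\Gamma=e^{2\theta(N-1)}$. Lemma 4.1 gives $(w_k-a)(a\Gamma-w_k)\ge0$. Averaging, as in the Kantorovich inequality, we obtain
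$$\sum_k\nu_kw_k^2\le a(1+\Gamma)-a^2\Gamma\le\frac{(1+\Gamma)^2}{4\Gamma}=\cosh^2((N-1)\theta).\qquad\square$$

This proof uses only that $V/\psi$ is constant on cells. The next lemma shows that a single line of value functions inside $\mathcal V$ is already as difficult.

**LEMMA 5.2** *Let $S$ be arbitrary, with $N<\infty$. Choose nonempty finite sets $T_k\subset S_k$, and let $0<\sigma<\sigma_N$. There are $\eta>0$, rates $u_k,d_k$ and a smooth curve $\delta(s)$ with $\delta(0)=0$ having the following properties. For small $|s|$, the ladder with $V_0=\psi$ and parameter $\delta(s)$ is admissible, its risk-sensitive cost is $\ln(1+\eta s)$, and*
$$\chi(\delta'(0))\le\eta^2/\sigma^2.$$

PROOF. Let $N\ge2$. By Lemma 2.1, after relabelling the cells, there is an $f\in F$ such that $f/\psi=z_k$ on $S_k$ with $z_1<\dots<z_N$. Put $\tau=\tanh((N-1)b)$ and fix $R\ge1$. Define
$$u_1=\frac{\eta\tau}{z_2-z_1},\qquad d_N=\frac{\eta\tau}{z_N-z_{N-1}},$$
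$$u_k=\frac{\eta(R+1)}{z_{k+1}-z_k},\qquad d_k=\frac{\eta R}{z_k-z_{k-1}}\qquad(1<k<N).$$
Take $V=\psi+sf$, so that $h_k=1+sz_k$. Take $\lambda=1+\eta s$, and define $\delta(s)$ by (6). For small $\eta$ and $|s|$ we have $V\in\mathcal V$, (4) and (7), so Lemma 3.1 applies. Differentiating (6),
$$\delta_1'(0)=\eta(1-\tau),\qquad\delta_N'(0)=\eta(1+\tau),\qquad\delta_k'(0)=0\quad(1<k<N).$$

The gaps $z_{k+1}-z_k$ and the factor $\eta$ cancel in (5). We get
$$\frac{\pi_N}{\pi_1}=e^{-2b(N-1)}\Big(1+\frac1R\Big)^{N-2},\qquad \frac{\pi_k}{\pi_1}=\frac\tau R\,e^{-2b(k-1)}\Big(1+\frac1R\Big)^{k-2}\quad(1<k<N).$$
Since $e^{-2b(N-1)}=(1-\tau)/(1+\tau)$, it follows that $\pi_1\to(1+\tau)/2$ and $\pi_N\to(1-\tau)/2$ as $R\to\infty$.

Also $q^{-1}+(1-q)^{-1}=4\cosh^2(b/2)$. Therefore (8) gives
$$\lim_{R\to\infty}\lim_{\eta\downarrow0}\frac{\chi(\delta'(0))}{\eta^2}=\frac{\frac{1+\tau}2(1-\tau)^2+\frac{1-\tau}2(1+\tau)^2}{4\sinh^2(b/2)}=\frac1{4\sinh^2(b/2)\cosh^2((N-1)b)}.$$
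Choose $b$ close to $\theta$, then $R$ large, then $\eta$ small.

If $N=1$, take one rung, $V=\psi$ and $\delta_1(s)=\eta s$. Then $\chi(\delta'(0))=\eta^2/(4\sinh^2(b/2))$, and it is enough to choose $b$ close to $\theta$. $\square$

The two lemmas identify the constant.

**THEOREM 5.1** *For every finite $S$ and every family of features as in Section 2,*
$$\lim_{\kappa\downarrow0}\liminf_{n\to\infty}n\mathcal E_n(\kappa)=\lim_{\kappa\downarrow0}\limsup_{n\to\infty}n\mathcal E_n(\kappa)=4\sinh^2(\theta/2)\cosh^2((N-1)\theta).$$

PROOF. Lemma 5.1 gives the upper bound. For the lower bound, apply Lemma 5.2 with $T_k=S_k$. The resulting models share one irreducible aperiodic transition matrix. They therefore all belong to $\mathcal C_\kappa$ for small $\kappa$.

Let $\mu$ be a smooth probability density on a small interval around $0$, vanishing at the endpoints and having finite Fisher information $I_\mu$. The van Trees inequality (Gill and Levit (1995) [6]) applies to our smooth family, whose support is finite and does not depend on $s$. With $\Lambda(s)=\ln(1+\eta s)$, it states that every estimator satisfies
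$$\int E_s[(\hat\Lambda-\Lambda(s))^2]\mu(s)\,ds\ \ge\ \frac{\big(\int\Lambda'(s)\mu(s)\,ds\big)^2}{I_\mu+n\int I(s)\mu(s)\,ds}.$$
Multiply by $n$, let $n\to\infty$, and then shrink the interval to $0$. This gives
$$\liminf_n n\mathcal E_n(\kappa)\ge\eta^2/I(0)\ge\sigma^2$$
for all small $\kappa$. Since $\sigma<\sigma_N$ was arbitrary, the proof is complete. $\square$

**COROLLARY 5.1** *For every irreducible admissible model with $\lambda>\epsilon_0$, the iterates (10) satisfy*
$$\sqrt n\,(\ln r_n^1-\Lambda)\Rightarrow\mathcal N(0,v)\quad\text{for some }v\le\sigma_N^2.$$

PROOF. Lemma A.2 gives $\ln r_n^1-\hat\Lambda_n=o_P(n^{-1/2})$. Apply the martingale central limit theorem to (14). The variance $v$ is the stationary mean of $w(X_0)^2(L_0-1)^2$, which was bounded in Lemma 5.1. $\square$

**REMARK 5.1** If $M\ge2$ and no two rows of the feature matrix are proportional, then $N=|S|$. This is the generic case. Knowing that $V$ lies in the span of the features then gives no reduction in the asymptotic minimax variance.

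The chains that approach the exact constant have small jump rates. The exponential lower bound of the next section comes with a bound on the mixing time.

## 6. The general case.

Now let $S$ be arbitrary. Let $N(\epsilon)$ be the largest $m$ for which there are $V,V'\in\mathcal V$ and states $x_1,\dots,x_m$ such that $g=\ln(V'/V)$ satisfies
$$g(x_{k+1})-g(x_k)\ge\epsilon,\qquad1\le k<m.$$
Every such $g$ is constant on cells, and $|g|\le\ln K$. Hence
$$N(\epsilon)\le\min\{N,\ 1+2\epsilon^{-1}\ln K\}.\tag{15}$$
Applying Lemma 2.1(ii) to the pair $\psi,\ \psi+sf$ shows that $N(\epsilon)\uparrow N$ as $\epsilon\downarrow0$.

For the upper bound we apply Lemma 4.1 to the observed path itself. No mixing or irreducibility assumption is then needed.

**LEMMA 6.1** *Let $0<\epsilon\le1$ and $\eta=\epsilon/(13+2e^\theta)$. Let $\mathcal A$ be a finite family of measurable sets. Suppose that for all $V,V'\in\mathcal V$, it contains a partition of $S$ into at most $m$ sets, on each of which $\ln(V'/V)$ has oscillation at most $6\eta$. Then*
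$$n^*(\epsilon)\le C\epsilon^{-2}e^{2\theta m}\ln(8|\mathcal A|),$$
*where $C$ depends only on $\theta$ and $K$.*

PROOF. Put $\beta=\frac12\sinh^2\theta\,\ln(8|\mathcal A|)$. Say that a candidate $(V,\Lambda)\in\mathcal V\times\mathbb R$ *passes* if its variables $L_t$ satisfy $|\ln L_t|\le\theta$ for $t<n$, and
$$\Big|\sum_{t<n}1_A(X_t)(L_t-1)\Big|\le\eta\sum_{t<n}1_A(X_t)+\frac\beta\eta\qquad\text{for all }A\in\mathcal A.\tag{16}$$
The estimator returns the largest $\Lambda$ among passing candidates, or $0$ if none passes. It is measurable, since $\mathcal V$ is compact and the constraints are continuous in the candidate and bound $\Lambda$.

For the true pair, $L_t-1$ has conditional mean zero and lies in an interval of length $2\sinh\theta$. Put $a=2\eta/\sinh^2\theta$. By Hoeffding's lemma, for either sign,
$$E\exp\Big(a\sum_{t<n}1_A(X_t)\big(\pm(L_t-1)-\eta\big)\Big)\le1.$$
Markov's inequality and a union bound show that the true pair fails with probability at most $2|\mathcal A|e^{-a\beta/\eta}=1/4$.

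It remains to show that any two passing candidates $(V,\Lambda)$ and $(V',\Lambda')$ satisfy $|\Lambda'-\Lambda|\le\epsilon$. Let $g=\ln(V'/V)$. The mean value theorem for the exponential gives numbers $\ell_t\in[e^{-\theta},e^\theta]$ with
$$L_t'-L_t=\ell_t\big(g(X_{t+1})-g(X_t)-(\Lambda'-\Lambda)\big),\qquad t<n.\tag{17}$$

Take the partition associated with $V,V'$, and let $k_t$ be the index of the set containing $X_t$. Close the path by setting $k_{n+1}=k_0$ and $\ell_n=1$. On the indices that are visited, define
$$Z_{kl}=\sum_{t=0}^n1\{k_t=k,\,k_{t+1}=l\},\qquad G_{kl}=\sum_{t=0}^n\ell_t1\{k_t=k,\,k_{t+1}=l\}.$$
Since the path is closed, Lemma 4.1 applies. It gives weights satisfying (12), with
$$w_k\ge1,\qquad\sum_kw_k\le\omega\stackrel{\rm def}{=}\frac{e^{2\theta m}}{e^{2\theta}-1}.$$
Put $W=\sum_{t<n}w_{k_t}\ell_t$. Then $W\ge e^{-\theta}\sum_{t<n}w_{k_t}\ge e^{-\theta}n$.

Let $g_k$ be one of the values of $g$ on the $k$-th set. By (12),
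$$\sum_{t=0}^nw_{k_t}\ell_t(g_{k_{t+1}}-g_{k_t})=0.$$
The term $t=n$ has modulus at most $2\omega\ln K$, and $|g(X_t)-g_{k_t}|\le6\eta$. Hence
$$\Big|\sum_{t<n}w_{k_t}\ell_t\big(g(X_{t+1})-g(X_t)\big)\Big|\le12\eta W+2\omega\ln K.$$
Applying (16) to both candidates on each set of the partition gives
$$\Big|\sum_{t<n}w_{k_t}(L_t'-L_t)\Big|\le2\eta e^\theta W+\frac{2\omega\beta}\eta.$$
Multiply (17) by $w_{k_t}$, sum over $t<n$, and divide by $W$. We obtain
$$|\Lambda'-\Lambda|\le(12+2e^\theta)\eta+\frac{2e^\theta\omega}n\Big(\ln K+\frac\beta\eta\Big).$$
This is at most $\epsilon$ once $n\ge2e^\theta\omega(\eta^{-1}\ln K+\eta^{-2}\beta)$. $\square$

**THEOREM 6.1** *Let $0<\gamma<1$. There is a constant $C\ge3$, depending only on $\theta$, $K$ and $\gamma$, such that for every feature map as in Section 2 and every $0<\epsilon\le1/C$,*
$$\frac{e^{2\gamma\theta N(C\epsilon)}}{C\epsilon^2}\ \le\ n^*(\epsilon)\ \le\ \frac{CM\ln(1/\epsilon)}{\epsilon^2}\,e^{2\theta N(\epsilon/C)}.$$
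*The lower bound already holds for two stationary models with a common transition kernel whose mixing time is at most $C/\epsilon$.*

PROOF. *Upper bound.* Take $\eta$ as in Lemma 6.1. By the volume bound in dimension $M$, the set $\mathcal V$ has an $\eta$-net $\mathcal U\subset\mathcal V$ in the supremum norm with $|\mathcal U|\le(1+2K/\eta)^M$.

For $U,U'\in\mathcal U$, choose a maximal $\eta$-separated set of values of $\ln(U'/U)$, and assign each state to the nearest chosen value. This partitions $S$ into at most $N(\eta)$ sets, on each of which $\ln(U'/U)$ has oscillation at most $2\eta$. Let $\mathcal A$ consist of the sets of all these partitions.

If $V,V'$ are within $\eta$ of $U,U'$, then $|\ln(V'/V)-\ln(U'/U)|\le2\eta$, because all four functions are at least $1$. Thus Lemma 6.1 applies with $m=N(\eta)$. Finally, $|\mathcal A|\le N(\eta)|\mathcal U|^2$, so (15) gives $\ln(8|\mathcal A|)=O(M\ln(1/\epsilon))$.

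*Lower bound.* Put $\varrho=e^{-2\gamma\theta}$. Choose $b\in(\gamma\theta,\theta)$, $R\ge1$ and $s\in(0,1)$ so that
$$e^{-2b}(1+1/R)\le\varrho,\qquad\ln\frac{1+sK}{1-s}\le\frac{\theta-b}2.$$
Let $m=N(C\epsilon)$, attained by a pair $V_0,V'$ and states $x_1,\dots,x_m$. Take
$$T_k=\{x_k\},\qquad V=(1-s)V_0+sV'\in\mathcal V,\qquad\lambda=1+3\epsilon.$$
The numbers $h_k=V(x_k)/V_0(x_k)$ lie in $[1-s,1+sK]$ and satisfy $h_{k+1}-h_k\ge sC\epsilon/K$. If $m\ge2$, define
$$u_1=\frac{3\epsilon h_1}{h_2-h_1},\qquad u_k=\frac{3(R+1)\epsilon h_k}{h_{k+1}-h_k}\quad(1<k<m),\qquad d_k=\frac{3R\epsilon h_k}{h_k-h_{k-1}}\quad(1<k\le m).$$
Then (6) gives $\delta_k=0$ for $k<m$ and $\delta_m=3(R+1)\epsilon$. If $m=1$, it gives $\delta_1=3\epsilon$.

The rates, $\delta_m$ and $\ln\lambda$ are all $O(1/C)$. Thus (4) and (7) hold for large $C$. By (5),
$$\frac{\pi_{k+1}}{\pi_k}\le e^{-2b}\Big(1+\frac1R\Big)\frac{h_k}{h_{k+1}}\le\varrho.$$
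Therefore $\chi(\delta)\le C'\epsilon^2\varrho^{m-1}$, where $C'$ depends only on $b$ and $R$. Lemma 3.2 gives the lower bound.

*Mixing time.* The expected time to reach rung $1$ from rung $m$ is
$$\sum_{k=2}^m\frac{\pi_k+\dots+\pi_m}{\pi_ke^bd_k}\le\frac1{1-\varrho}\sum_{k=2}^m\frac{h_k-h_{k-1}}{3R\epsilon h_k}\le\frac{\ln(h_m/h_1)}{3R(1-\varrho)\epsilon}\le\frac{\theta}{3R(1-\varrho)\epsilon}.$$
By (4), the holding probabilities exceed $1/2$, so copies of the chain can be coupled to preserve their order. All copies have met when the one started on rung $m$ reaches rung $1$. States outside the rungs enter them in one step. Markov's inequality now bounds the total variation mixing time by $C/\epsilon$. $\square$

The next corollary says in what sense (†) is necessary.

**COROLLARY 6.1** *We have $n^*(\epsilon)=O(\epsilon^{-2})$ as $\epsilon\downarrow0$ if and only if the features lie in the span of a finite family satisfying (†). In that case*
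$$\frac{\sigma_N^2}{18}\le\liminf_{\epsilon\downarrow0}\epsilon^2n^*(\epsilon)\le\limsup_{\epsilon\downarrow0}\epsilon^2n^*(\epsilon)\le C\sigma_N^2\ln(2N),$$
*where $C$ depends only on $\theta$ and $K$. Otherwise $\epsilon^2n^*(\epsilon)\to\infty$.*

PROOF. By Lemma 2.1, the condition means that $N<\infty$. If $N=\infty$, then $N(\epsilon)\to\infty$ and Theorem 6.1 applies. If $N<\infty$, the upper bound is Lemma 6.1 with $\mathcal A$ the set of cells. For the lower bound, put $s=3\epsilon/\eta$ in Lemma 5.2. Then $\chi(\delta(s))\le(9+o(1))\epsilon^2/\sigma^2$. Apply Lemma 3.2 and let $\sigma\uparrow\sigma_N$. $\square$

Two features suffice to produce every polynomial exponent above $2$, as well as superpolynomial growth.

**COROLLARY 6.2** *Let the features be $1$ and a bounded function $f$. As $\epsilon\downarrow0$:*

*(i) if $S=\{1,2,\dots\}$ and $f(i)=e^{-ai}$ with $a>0$, then $n^*(\epsilon)=\epsilon^{-2-2\theta/a+o(1)}$;*

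*(ii) if $S=\{1,2,\dots\}$ and $f(i)=i^{-a}$ with $a>0$, then $\ln n^*(\epsilon)\asymp\epsilon^{-1/(1+a)}$;*

*(iii) if $f(S)$ contains a nondegenerate interval, then $\ln n^*(\epsilon)\asymp1/\epsilon$.*

PROOF. Each $V\in\mathcal V$ is an affine function of $f$, with slope at most $(K-1)/(\sup f-\inf f)$ in modulus. So $\ln(V'/V)$ is a Lipschitz function of $f$, uniformly in $V$ and $V'$. It is bi-Lipschitz when $V$ is constant and $V'$ is not.

Hence $N(\epsilon)$ lies between the packing numbers of $f(S)$ at two constant multiples of $\epsilon$. In case (i) these are $a^{-1}\ln(1/\epsilon)+O(1)$. In cases (ii) and (iii) they are of order $\epsilon^{-1/(1+a)}$ and $1/\epsilon$. Apply Theorem 6.1, letting $\gamma\uparrow1$ in case (i). $\square$

**REMARK 6.1** The chains in Theorem 6.1 may have transient states. On a countable space this can be avoided. At each step, with probability $\zeta$, jump to a state drawn from a law with full support, at the cost that makes $L_t=1$. The new model is admissible, irreducible and aperiodic. With the same initial law, the law of $n$ transitions changes by at most $n\zeta$ in total variation. Letting $\zeta\downarrow0$ shows that the lower bounds on $n^*$ hold for irreducible aperiodic models too.

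## 7. Conclusion

For the models considered here, the worst case cost of learning from one trajectory is set by the partition that the features generate. On a finite state space, running the algorithm of [2] on that partition is asymptotically optimal, including the constant. These are minimax statements, and they do not exclude good performance of overlapping features on a particular chain. The following questions are not settled here.

(i) Is the factor $\ln(2N)$ in Corollary 6.1 necessary? Does (1) remain exact if the supremum over all models is taken before $n\to\infty$?

(ii) What replaces (1) when the transitions are restricted to a prescribed graph?

(iii) Does the same partition govern the cost of learning an optimal policy?

## Appendix A.

We show that (10) and (11) are asymptotically equivalent. Fix an irreducible admissible model on a finite state space, with $\lambda>\epsilon_0$. By the ergodic theorem and the proof of Lemma 5.1, $Q_n\to Q$ a.s., where $Q$ is nonnegative and irreducible and $\rho(Q)=\lambda$. For a nonnegative matrix $Q'$ near $Q$, let $r(Q')$ be its positive eigenvector with first coordinate $\rho(Q')$. Put $r^*=r(Q)$.

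The first lemma is the convergence result of [2] in our setting. We include a direct proof.

**Lemma A.1** *$r_n\to r^*$ a.s.*

**Proof** Write (10) as
$$r_{n+1}=(1-a(n))(I+\tilde a(n)Q_n)r_n,\qquad\tilde a(n)=\frac{a(n)}{(1-a(n))(r_n^1\vee\epsilon_0)}.$$
Thus $r_n$ is positive and $\tilde a(n)\to0$. If $\sum_n\tilde a(n)$ were finite, this formula would give $r_n\to0$. Then $\tilde a(n)\ge a(n)/\epsilon_0$ eventually, a contradiction. So $\sum_n\tilde a(n)=\infty$.

Let $y$ be the positive left eigenvector of $Q$ with $y^Tr^*=1$. The vectors $z_n=r_n/(y^Tr_n)-r^*$ are bounded and orthogonal to $y$, and
$$z_{n+1}=z_n+\tilde a(n)\big((Q-\lambda I)z_n+o(1)\big).$$
On $y^\perp$, all eigenvalues of $Q-\lambda I$ have negative real parts. In a suitable Euclidean norm, there is therefore a $c>0$ such that, for large $n$,
$$\|z_{n+1}\|\le(1-c\tilde a(n))\|z_n\|+o(\tilde a(n)).$$
Hence $z_n\to0$.

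It follows that $(Q_nr_n)^1=\lambda_nr_n^1$ with $\lambda_n\to\lambda>\epsilon_0$. While $r_n^1<\epsilon_0$, each step multiplies it by $1+a(n)(\lambda_n/\epsilon_0-1)$, so it cannot stay below $\epsilon_0$. When $r_n^1\ge\epsilon_0$, we have $r_{n+1}^1=(1-a(n))r_n^1+a(n)\lambda_n$. So $r_n^1$ eventually stays at or above $\epsilon_0$ and converges to $\lambda$. Together with $z_n\to0$, this proves the claim. $\square$

**Lemma A.2** *$r_n-r(Q_n)=o_P(n^{-1/2})$.*

**Proof** The Jacobian of $r\mapsto Qr/r^1-r$ at $r^*$ is
$$J=\lambda^{-1}Q-I-\lambda^{-1}r^*e_1^T,$$
where $e_1$ is the first unit vector. It maps $r^*$ to $-r^*$, and it agrees with $\lambda^{-1}Q-I$ on the quotient by $r^*$. All its eigenvalues thus have negative real parts.

Consequently, in a suitable Euclidean norm and for some $c>0$, the map $r\mapsto r+a(Q'r/r^1-r)$ has Lipschitz constant at most $1-ca$ on a fixed ball around $r^*$. This holds for all small $a$ and all $Q'$ near $Q$. The map fixes $r(Q')$.

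Fix $\alpha<\alpha'<1$ and let $n_0=n-\lceil n^{\alpha'}\rceil$. By Lemma A.1, almost surely, for all large $n$ and $n_0\le j<n$,
$$\|r_{j+1}-r(Q_n)\|\le(1-ca(j))\|r_j-r(Q_n)\|+Ca(j)\|Q_j-Q_n\|.$$
Iterating gives
$$\|r_n-r(Q_n)\|\le C\exp\big(-\tfrac c2n^{\alpha'-\alpha}\big)+\frac Cc\max_{n_0\le j\le n}\|Q_j-Q_n\|.$$
The entries of $Q_j$ are ratios of averages of the kind in (13), and their denominators have positive limits. For each such average, the difference between times $j$ and $n$ is
$$\frac{\mathsf M_j-\mathsf M_n}j+\mathsf M_n\Big(\frac1j-\frac1n\Big)+O(1/n).$$
By Doob's inequality, its maximum modulus over $n_0\le j\le n$ is $O_P(n^{\alpha'/2-1}+n^{\alpha'-3/2})=o_P(n^{-1/2})$. $\square$
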